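# Sufficient Conditions for No Spurious Local Optima in Low-Rank Relaxations of Multiphase Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many columns a factorization of the semidefinite relaxation of $m$-phase optimal power flow needs in order to have no spurious local optima. Suppose that no two critical buses are adjacent and that each is priced on every phase. For linear costs and voltage limits, $m$ columns suffice on a tree and $m\zeta$ on a meshed network, where $\zeta$ is a positive semidefinite zero forcing number. The bound holds for all data and is attained. Injection limits add one column when imposed by barriers, but a number proportional to the maximum degree when imposed as constraints. If critical buses may be adjacent, the number of columns needed grows linearly with the network, even on a path.

## I. Introduction

Optimal power flow (OPF) is often relaxed to a semidefinite program (SDP). Zhou, Chen and Low [1] studied this relaxation on multiphase trees whose *critical* buses, those with priced or constrained injections, are pairwise non-adjacent. Their key observation is that the dual matrix can then be made to have an invertible block on every line. They concluded that the relaxation is exact. That conclusion fails for $m\ge2$. Fixing the slack voltages leaves no positive definite feasible point, so the multipliers in their proof need not exist (a counterexample appears in Section VI-A). The observation on invertible blocks is unaffected. We ask what it implies for *local* optimization.

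The Burer–Monteiro method [2] writes the SDP variable as $UU^{\mathsf H}$, where $U$ has $r$ columns, and searches locally over $U$. The case $r=1$ is OPF itself. For smooth SDPs with $n$ constraints and almost every cost, $r$ of order $\sqrt n$ excludes spurious second-order points [3], and this order is needed [4]. If every cost is allowed, spurious local minima persist up to $r=n/2$ [5]. Smaller values of $r$ are known under spectral conditions on a dual certificate [6]. Wu [7] obtains a bound in terms of rank-width for unit-diagonal SDPs, but only for "non-flat" second-order points. For OPF, Zhou and Low [8] give conditions that exclude spurious local optima in single-phase radial networks.

We prove bounds on $r$ that depend only on the number of phases and the topology. They cover every second-order point and require neither generic data nor an exact relaxation. The governing graph parameter is the positive semidefinite zero forcing number $Z_+$ of [9], which to our knowledge has not been linked to this question before. We also prove a converse: for $m\ge2$, a single value of $r$ serves a whole family of topologies only if $Z_+$ is bounded on it. Bounded treewidth is not enough.

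## II. System Model

### A. Network Structure

The network model follows [1]. Let $\mathcal G$ be a connected simple graph on buses $0,\dots,n-1$, with maximum degree $\Delta$. Each bus has $m$ phases. Bus $0$ is the slack bus, with fixed voltage $V_{\rm ref}\in\mathbb C^m\setminus\{0\}$. Each line has an invertible admittance $y_{jk}=y_{kj}\in\mathbb C^{m\times m}$. The nonzero blocks of the admittance matrix $Y$ are $Y_{jj}=\sum_{k\sim j}y_{jk}$ and $Y_{jk}=-y_{jk}$ for $j\sim k$.

Write $\operatorname{Herm}(M)=(M+M^{\mathsf H})/2$. A line is *reciprocal* if $y=y^{\mathsf T}$ and *passive* if $\operatorname{Herm}(y)\succ0$. It is *transposed* if $y=y^0J+y^1(I-J)$ for scalars $y^0,y^1$, where $J=\mathbf 1\mathbf 1^{\mathsf T}/m$.

### B. Optimal Power Flow

Let $T=\operatorname{diag}(V_{\rm ref},I_{m(n-1)})$. The matrices $W\succeq0$ with slack block $V_{\rm ref}V_{\rm ref}^{\mathsf H}$ are exactly the matrices $TXT^{\mathsf H}$ with $X\succeq0$ and $X_{00}=1$. Thus bus $0$ has one row of $X$, and every other bus has $m$. The injections are $s(X)=\operatorname{diag}(TXT^{\mathsf H}Y^{\mathsf H})$, and the relaxation is

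$$
\begin{aligned}
\underset{X\succeq0}{\text{minimize}}\quad& f(s(X))\\
\text{subject to}\quad& X_{00}=1,\qquad \underline v_j^\phi\le X_{jj}^{\phi\phi}\le\overline v_j^\phi\quad(j\ne0),\\
&\underline p_j^\phi\le\operatorname{Re}s_j^\phi\le\overline p_j^\phi,\qquad \underline q_j^\phi\le\operatorname{Im}s_j^\phi\le\overline q_j^\phi .
\end{aligned}\tag{1}
$$

Here $0<\underline v_j^\phi\le\overline v_j^\phi<\infty$, and injection limits may be infinite. Two equal limits count as one equality. The cost $f$ is convex and $C^2$ on an open convex domain, in which $s(X)$ must lie. OPF is (1) restricted to rank one.

## III. Second-Order Analysis

### A. Factorized Problem

Let $(\mathrm P_r)$ be the problem obtained from (1) by substituting $X=UU^{\mathsf H}$, where $U$ is complex and has $r$ columns. A feasible $U$ is *spurious* if $UU^{\mathsf H}$ does not solve (1).

### B. Duality

At a feasible $U$, the marginal costs are
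$$c_j^\phi=\frac{\partial f}{\partial\operatorname{Re}s_j^\phi}+\mathrm i\,\frac{\partial f}{\partial\operatorname{Im}s_j^\phi}.$$
Let $\lambda,\mu,\eta$ be real multipliers for the diagonal, real power and reactive power constraints. A multiplier may be positive only if its upper limit is attained, and negative only if its lower limit is attained. The dual matrix is
$$
A=T^{\mathsf H}\operatorname{Herm}(DY)\,T+\operatorname{diag}(\lambda),\qquad D=\operatorname{diag}(c+\mu+\mathrm i\eta).
$$

**Definition 1.** A feasible $U$ is a *second-order point* if, for some such multipliers, $AU=0$ and
$$
2\operatorname{tr}(Z^{\mathsf H}AZ)+\nabla^2f[\dot s,\dot s]\ge0,\qquad \dot s=s(ZU^{\mathsf H}+UZ^{\mathsf H}),\tag{2}
$$
for every $Z$ along which all active constraints have zero derivative.

A local minimum with linearly independent active gradients is a second-order point. Without injection limits this independence always holds, because the rows of $U$ are nonzero.

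**Lemma 1.** If $AU=0$ and $A\succeq0$, then $U$ is not spurious.

*Proof.* Let $X=UU^{\mathsf H}$. For feasible $X'$, convexity and the signs of the multipliers give
$$f(s(X'))-f(s(X))\ge\operatorname{tr}(A(X'-X))=\operatorname{tr}(AX')\ge0.\qquad∎$$

## IV. Sufficient Conditions

### A. Notations

A bus is *critical* if $f$ depends on its injections or if it has a finite injection limit. Let $\mathcal G_c$ be the spanning subgraph of $\mathcal G$ formed by the lines with a critical end.

**Definition 2.** A *fort* of a connected graph $K$ is a nonempty connected vertex set $F$ such that no vertex of $K$ outside $F$ has exactly one neighbor in $F$. A *forcing set* is a set that meets every fort. Its minimum size is $Z_+(K)$.

This is the parameter of [9], in the equivalent form of [10]. Put
$$\zeta=\max\{Z_+(K):K\text{ is a component of }\mathcal G_c-0\}.$$
Let $M_+(K)$ be the largest nullity of a Hermitian positive semidefinite matrix whose off-diagonal entries are nonzero exactly on the edges of $K$.

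For a bus set $B$, let $U_B$ be the rows of $U$ at $B$, and let $A_{BB}$ be the principal submatrix of $A$. For a vector $x$, let $x_B$ equal $x$ on $B$ and zero elsewhere. Let $\Omega(x)$ be the set of buses at which $x$ is nonzero.

### B. Main Results

We use three conditions.

- **C1:** The slack bus lies on no cycle of $\mathcal G$.
- **C2:** No two critical buses are adjacent.
- **C3:** For every critical bus $j$ and phase $\phi$, $c_j^\phi\ne0$ throughout the domain of $f$. If $\overline p_j^\phi$ is finite, then $\operatorname{Re}c_j^\phi\ge0$ throughout. If $\underline p_j^\phi$ is finite, then $\operatorname{Re}c_j^\phi\le0$ throughout. The same holds for the reactive limits and $\operatorname{Im}c_j^\phi$.

C2 and the sign rules in C3 are a priori versions of conditions A3 and A5 in [1].

**Theorem 1.** Assume C1–C3 and no injection limits. If $r\ge m\zeta+1$, then $(\mathrm P_r)$ has no spurious second-order point. If $f$ is linear, $r\ge m\zeta$ suffices.

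**Theorem 2.** Assume C1–C3. If $r\ge m(\zeta+\Delta-1)+1$, then $(\mathrm P_r)$ has no spurious second-order point.

Moving the injection limits into $f$ as logarithmic barriers preserves C3, so Theorem 1 covers every such barrier problem. If $\mathcal G$ has $\ell$ independent cycles, then $\zeta\le\ell+1$ by Lemma 4 below. In particular:

**Corollary 1.** Let $\mathcal G$ be a tree and assume C2 and C3. Spurious second-order points are excluded by $r=m$ for linear costs without injection limits, by $r=m+1$ for barrier problems, and by $r=m\Delta+1$ in general.

The next theorem shows that $m\zeta$ is optimal, that the dependence on $\Delta$ is unavoidable, and that C2 is needed. Call $U$ a *trap* if it is spurious and is both a local minimum and a second-order point.

**Theorem 3.** Let $m\ge2$. There are instances with linear costs and passive reciprocal lines as follows.

- **(a)** For each $\nu\ge1$, an instance satisfies C1–C3, has no injection limits, has $\zeta=\nu$, and has a trap for every $r<m\nu$.
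- **(b)** For each $r\ge2$, a star with $\Delta\le4mr$ satisfies C1–C3 and has a trap.
- **(c)** For each $r\ge1$, a path with $2r+1$ buses satisfies C1 and C3, has no injection limits, and has a trap.

There is also a lower bound for each topology.

**Theorem 4.** Let $m\ge2$. Let $\mathcal G$ be a connected bipartite graph $K$ on at least two buses, with the slack bus attached as a leaf. For each $r\le M_+(K)$, some instance on $\mathcal G$ has a trap. It satisfies C1–C3 and has $\mathcal G_c=\mathcal G$, transposed lines, a linear cost and no injection limits.

**Corollary 2.** Fix $m\ge2$ and a family of graphs $\mathcal G$ as in Theorem 4. Consider all instances on them with C1–C3, $\mathcal G_c=\mathcal G$ and no injection limits. Some $r$ excludes spurious second-order points in all these instances if and only if $Z_+(K)$ is bounded over the family.

## V. Proof of Sufficient Conditions

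### A. Review

The argument of [1], which extends one of van der Holst [11], starts from $A\succeq0$. It splits a null vector along the components of its support and uses semidefiniteness to show that each piece is again a null vector.

Here $A\succeq0$ is the desired conclusion, and it cannot be assumed. An indefinite $A$ may have large nullity even on a tree. We instead obtain the splitting from (2), by rotating the phase of one piece. This bounds the rank of $U$, after which the rank-deficiency argument of [12], [3] applies. The case $r=m\zeta$ and Theorem 2 each need a further induction over forcing sets.

Throughout this section, C1–C3 hold and $U$ is a second-order point.

### B. Preliminaries

The first lemma is the observation of [1] in our setting.

**Lemma 2.** For $j\ne k$, $A_{jk}=0$ unless $jk$ is a line of $\mathcal G_c$. If it is such a line and $j\ne0$, then $A_{jk}$ is injective.

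*Proof.* The block $D_j$ is zero at noncritical buses. At a critical bus, C3 prevents $\mu$ and $\eta$ from cancelling a nonzero real or imaginary part of $c$, so $D_j$ is invertible. On a line,
$$\operatorname{Herm}(DY)_{jk}=-\tfrac12\big(D_jy_{jk}+y_{jk}^{\mathsf H}D_k^{\mathsf H}\big).$$
On a line of $\mathcal G_c$, C2 leaves exactly one term, which is invertible. When $k=0$, this block is multiplied by $V_{\rm ref}\ne0$. ∎

Call $Z$ *tangent* if $ZU^{\mathsf H}+UZ^{\mathsf H}$ has zero diagonal. Call it a *flex* if this matrix vanishes on all diagonal blocks and on the blocks of all lines of $\mathcal G_c$. Put $\langle Z,Z'\rangle_A=\operatorname{Re}\operatorname{tr}(Z'^{\mathsf H}AZ)$. A flex has $\dot s=0$ at every critical bus. Hence (2) gives:

- **P1:** Every flex has $\langle Z,Z\rangle_A\ge0$.
- **P2:** Without injection limits, a flex with $\langle Z,Z\rangle_A=0$ has $\langle Z,Z'\rangle_A=0$ for every tangent $Z'$.
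- **P3:** Without injection limits and with $f$ linear, every tangent $Z$ has $\langle Z,Z\rangle_A\ge0$.

For P2, note that the form in (2) is positive semidefinite on the tangent space, so its zeros lie in its kernel. Its $\nabla^2f$ part vanishes whenever one argument is a flex.

We next reduce to one component $K$ of $\mathcal G_c-0$. By C1, at most one line of $\mathcal G_c$ joins $K$ to bus $0$. Let $H$ be $K$ together with this line and bus $0$ if the line exists, and let $H=K$ otherwise.

**Lemma 3.** There is a Hermitian $\tilde A$, equal to $A_{HH}$ except possibly in entry $(0,0)$, such that $\tilde AU_H=0$ and P1–P3 hold for $(\tilde A,U_H)$ on the graph $H$. If $\tilde A\succeq0$ for every $K$, then $A\succeq0$.

*Proof.* If $H=K$, take $\tilde A=A_{KK}$ and extend directions by zero.

Otherwise let $h\in K$ be the neighbor of $0$, and put $g=U_h^{\mathsf H}A_{h0}$. The equation $U_K^{\mathsf H}(AU)_K=0$ shows that $gU_0$ is Hermitian. Since $\|U_0\|=1$, this forces $g=-aU_0^{\mathsf H}$ with $a$ real. Set $\tilde A_{00}=a$. Then $\tilde AU_H=0$.

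For a tangent $Z$ on $H$, the matrix
$$\Theta=U_0^{\mathsf H}Z_0-Z_0^{\mathsf H}U_0-(Z_0U_0^{\mathsf H})\,U_0^{\mathsf H}U_0$$
is skew-Hermitian and satisfies $U_0\Theta=Z_0$. Let $\hat Z$ be $Z-U_H\Theta$ extended by zero, so that $\hat Z$ is supported on $K$. It is tangent for the whole network, and it is a flex if $Z$ is a flex on $H$. Also $\langle\hat Z,\hat Z'\rangle_A=\langle Z,Z'\rangle_{\tilde A}$. This transfers P1–P3.

Finally, every vector has the form $Uw+\xi$ with $\xi_0=0$. Its quadratic value under $A$ is $\sum_K\xi_K^{\mathsf H}A\xi_K$, which proves the last assertion. ∎

For the rest of this section we work on $H$ and write $A,U$ for $\tilde A,U_H$. By Lemmas 1 and 3, the goal is $A\succeq0$. If $Uw=0$ for some $w\ne0$, then $zw^{\mathsf H}$ is a flex for every $z$. Thus P1 gives
$$\operatorname{rank}U<r\ \Longrightarrow\ A\succeq0.\tag{3}$$

We need two known facts about forcing sets and include their proofs. See [13] for the exchange in Lemma 5.

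**Lemma 4.** If $K$ has $\ell$ independent cycles, then $Z_+(K)\le\ell+1$.

*Proof.* In a depth-first search tree, let $S$ consist of the root and the lower end of each non-tree edge. A connected set missing $S$ is a subtree. The parent of its top vertex has exactly one neighbor in it, so it is not a fort. ∎

**Lemma 5.** Let $S$ be a minimum forcing set of $K$, and let $B$ be a component of $H-S$. Some $j\in S$ has exactly one neighbor $k$ in $B$. If $B\ne\{0\}$, they can be chosen so that $S'=S-j+k$ is a minimum forcing set of $K$ and every component of $B-k$ is a component of $H-S'$.

*Proof.* The case $B=\{0\}$ is immediate. Otherwise $B\setminus\{0\}$ is connected and misses $S$, so it is not a fort. Hence some $j\in S$ has exactly one neighbor $k$ in it. If $0\in B$, the only neighbor of $0$ lies in $B$, so $j\not\sim0$. The assertion on components follows because $j$ has no neighbor in $B-k$.

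Suppose a fort $F$ misses $S'$. Then $F\cap S=\{j\}$. Since $F$ is connected and misses $k$, it misses $B$. So $j$ is the only neighbor of $k$ in $F$, a contradiction. ∎

### C. Properties of the Dual Matrix

**Theorem 5.** Suppose there are no injection limits. If $x=Uw\ne0$, then $\Omega(x)$ contains a fort of $K$.

*Proof.* Let $B$ be a component of the subgraph of $H$ induced by $\Omega(x)$. On $B$ we have $Ax_B=Ax=0$. So $Ax_B$ is supported on the neighbors of $B$ outside $B$, where $x$ vanishes.

Put $Z=\mathrm i\,x_Bw^{\mathsf H}$. Then
$$ZU^{\mathsf H}+UZ^{\mathsf H}=\mathrm i\,x_B(x-x_B)^{\mathsf H}-\mathrm i\,(x-x_B)x_B^{\mathsf H}.$$
No line joins $B$ to the rest of $\Omega(x)$, so $Z$ is a flex. Moreover $\langle Z,Z\rangle_A=\|w\|^2x_B^{\mathsf H}Ax_B=0$.

Now put $Z'=\mathrm i\,(Ax_B)w^{\mathsf H}$. It is tangent, because $Ax_B$ and $x$ have disjoint supports. By P2,
$$0=\langle Z,Z'\rangle_A=\|w\|^2\,\|Ax_B\|^2.$$
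Thus $Ax_B=0$.

If some $j\in K\setminus B$ had exactly one neighbor $k$ in $B$, then $(Ax_B)_j=A_{jk}x_k$ would be nonzero by Lemma 2. So no such $j$ exists. In particular $B\ne\{0\}$. Since bus $0$, when present, is a leaf of $H$, the set $B\setminus\{0\}$ is a fort of $K$. ∎

### D. Proof of Theorem 1

By (3), we may assume $\operatorname{rank}U=r$. Let $S$ be any minimum forcing set of $K$. By Theorem 5, $U_Sw=0$ implies $w=0$. Hence $r\le m|S|\le m\zeta$, which proves the first assertion.

It remains to treat linear $f$ with $r=m|S|$. In this case $U_S$ is invertible for every minimum forcing set $S$. We claim that $A_{BB}\succeq0$ for every such $S$ and every component $B$ of $H-S$. The proof is by induction on $|B|$.

If $B=\{0\}$, apply P3 to the direction that equals $\mathrm iU_0$ at bus $0$ and zero elsewhere.

Otherwise take $j,k,S'$ from Lemma 5, and let $\xi$ be supported on $B$. Since $U_{S'}$ is invertible, there is an $x=Uw$ that vanishes on $S-j$ and has $x_k=\xi_k$. Then $\xi'=\xi-x_B$ is supported on $B-k$. All neighbors of $B-k$ lie in $B\cup(S-j)$, so $Ax_B$ vanishes on $B-k$. Therefore
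$$\xi^{\mathsf H}A\xi=x_B^{\mathsf H}Ax_B+\xi'^{\mathsf H}A\xi'.$$
The first term is nonnegative by P3, applied to the tangent direction $\mathrm i\,x_Bw^{\mathsf H}$. The second is nonnegative by induction, applied to $S'$ and the components of $B-k$. This proves the claim.

Finally, every vector is $Uw+\xi$ with $\xi$ zero on $S$. Its quadratic value is $\sum_B\xi_B^{\mathsf H}A\xi_B\ge0$, so $A\succeq0$. ∎

### E. Proof of Theorem 2

Only P1 is now available. We claim that, for every minimum forcing set $S$ and every component $B$ of $H-S$, the rows of $U_B$ lie in the row space of $U_S$. This gives $\operatorname{rank}U\le m\zeta<r$, and (3) finishes the proof.

We induct on $|B|$, with $j,k$ from Lemma 5. By induction, or trivially if $B=\{k\}$, the rows of $U_B$ lie in the row space of $U_{S+k}$. By the equation $(AU)_j=0$ and the injectivity of $A_{jk}$, the rows of $U_k$ are combinations of the rows at $j$ and at its other neighbors.

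It follows that the rows at all buses in or adjacent to $B^+=B+j$ span at most $m(\zeta+\Delta-1)<r$ dimensions. Choose $w\ne0$ annihilated by these rows. For each $z$ supported on $B^+$, the direction $zw^{\mathsf H}$ is a flex. By P1,
$$A_{B^+B^+}\succeq0.$$

Now let $x=Uw'$ vanish on $S$. Then $Ax_B$ vanishes on $B$, so $x_B^{\mathsf H}Ax_B=0$. Semidefiniteness on $B^+$ gives $0=(Ax_B)_j=A_{jk}x_k$, whence $x_k=0$. So the rows of $U_k$ lie in the row space of $U_S$, and the claim follows. ∎

## VI. Proof of Lower Bounds

### A. Proof of Theorem 3(a)

The critical buses will be $\nu$ *hubs*, and $f$ will be their total real injection.

Choose finitely many tuples $(y_1,\dots,y_\nu)$ of complex symmetric matrices near $I$ with the following property. If $b\in\mathbb C^{m\nu}$ stacks the first columns of a tuple, then the matrices $bb^{\mathsf H}$ span all Hermitian matrices. This is possible because $b$ can range over an open set. Let $\Gamma$ be a unitary $\nu\times\nu$ matrix whose entries have positive real parts, such as $e^{-\mathrm i\pi/4}\exp(\mathrm i\delta\mathbf 1\mathbf 1^{\mathsf T})$ for small $\delta>0$.

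For each tuple, each column index $t$ of $\Gamma$, and each diagonal sign matrix $\Sigma$, add a bus. Join it to every hub $j$ by the line $\Gamma_{jt}\Sigma y_j\Sigma$. These lines are reciprocal, and they are passive if the tuples are close enough to $I$. Join the slack bus to hub $1$ by the line $\varepsilon I$.

Let $\hat U$ stack the hub rows of $U$, and let $u_i$ be the other rows, with $u_0$ the slack row. Then
$$f=\operatorname{tr}(\hat U^{\mathsf H}R\hat U)-\sum_i\operatorname{Re}\big(u_i\hat U^{\mathsf H}b_i\big).$$
Here $R$ is block diagonal with blocks $\operatorname{Herm}(Y_{jj})$. For $i\ne0$, the vector $b_i$ stacks the admittance columns belonging to row $i$, and $b_0=\varepsilon(V_{\rm ref},0,\dots,0)$.

Summation over $\Sigma$ makes $R$ diagonal. Together with $\Gamma\Gamma^{\mathsf H}=I$, it also makes $\sum_{i\ne0}b_ib_i^{\mathsf H}$ diagonal. The terms of this sum still span all Hermitian matrices.

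Put $\omega_0=1/\|b_0\|$, so that $\omega_0b_0b_0^{\mathsf H}=O(\varepsilon)$. For small $\varepsilon$, the spanning property gives positive weights $\omega_i=1+O(\varepsilon)$, $i\ne0$, for which $\sum_i\omega_ib_ib_i^{\mathsf H}$ is diagonal. Hence
$$
f=\sum_i\frac{\|u_i-\omega_ib_i^{\mathsf H}\hat U\|^2}{2\omega_i}-\sum_i\frac{\|u_i\|^2}{2\omega_i}+\operatorname{tr}(\hat U^{\mathsf H}R'\hat U)\tag{4}
$$
with $R'$ diagonal.

Fix the hub voltage magnitudes at $1$, and fix $\|u_i\|=\omega_i\|b_i\|$. Only the first sum in (4) then varies, and it vanishes at $\hat U=I$, $u_i=\omega_ib_i^{\mathsf H}$. So every factor $U$ of a solution of (1) has $u_i=\omega_ib_i^{\mathsf H}\hat U$. This gives $b_i^{\mathsf H}\hat U\hat U^{\mathsf H}b_i=\|b_i\|^2$ for all $i$, and therefore $\hat U\hat U^{\mathsf H}=I$.

Thus (1) has a unique solution, of rank $m\nu$. For $r<m\nu$, every global minimum of $(\mathrm P_r)$ is a trap. The hubs form a forcing set, so $\zeta\le\nu$, and Theorem 1 forces equality. ∎

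*Remark.* Each fixed magnitude can be widened to an interval, keeping the original value as the end favored by its coefficient in (4). The solution is unchanged. For $\nu=1$ this gives a star that satisfies the hypotheses of [1, Theorem 1] and whose unique solution has rank $m$.

### B. Proof of Theorem 3(b)

Join a hub to the slack bus and to several leaves by transposed lines with $y^0=4$ and $y^1=1$. Fix all voltage magnitudes at $1$. Let $f$ be the total real injection at the leaves, and impose $\operatorname{Re}s_k^\phi\le-1/3$ at each leaf $k$.

Write the hub rows as $b+a^\phi$ and the rows of leaf $k$ as $\beta_k+\alpha_k^\phi$, where $\sum_\phi a^\phi=\sum_\phi\alpha_k^\phi=0$. For such tuples use the inner product $\langle a,\alpha\rangle=\frac1m\sum_\phi\operatorname{Re}a^\phi(\alpha^\phi)^{\mathsf H}$, with norm $|a|$. The real injection at leaf $k$, averaged over phases, is
$$
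g_k+\big(\|\beta_k\|^2+|\alpha_k|^2\big)-\tfrac43\big(\|b\|^2+|a|^2\big),
$$
where
$$
g_k=3\|\beta_k-\tfrac23b\|^2+\tfrac43|a|^2-\langle a,\alpha_k\rangle .
$$
Under the voltage constraints this average equals $g_k-1/3$.

Fix a unit row $u$. Let $\mathcal A$ be the real space of zero-sum tuples $\alpha$ with $\operatorname{Re}u(\alpha^\phi)^{\mathsf H}=0$ for all $\phi$. Its dimension is $(m-1)(2r-1)$. Call $\alpha\in\mathcal A$ *regular* if $\|\alpha^\phi\|^2=5/9$ for all $\phi$.

Regular tuples span $\mathcal A$. Indeed, for $u,e,e'$ orthonormal over $\mathbb R$, both tuples
$$\tfrac{\sqrt5}{3}\big(e\cos(2\pi\phi/m)\pm e'\sin(2\pi\phi/m)\big)$$
are regular. Their sum is a nonzero zero-sum real vector times $e$, and the permutations of such a vector span all zero-sum vectors.

Take one leaf for each element of a regular basis and one for its negative. Then $\Delta=2(m-1)(2r-1)+1\le4mr$. Define $U$ by these $\alpha_k$, together with $U_0=b=u$, $a=0$ and $\beta_k=2u/3$. Every real leaf injection equals $-1/3$.

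*Local minimality.* At nearby feasible points, the hub constraints give $\operatorname{Re}b(a^\phi)^{\mathsf H}=O(|a|^2)$. So $a$ is within $o(|a|)$ of $\mathcal A$. If $a\ne0$, some leaf has $\langle a,\alpha_k\rangle<0$. Then $g_k>0$, which violates a limit. Hence $a=0$, all $g_k\ge0$, and the cost cannot decrease.

*Second-order conditions.* With zero injection multipliers and suitable $\lambda$, the Lagrangian is $m\sum_kg_k$ plus a constant. It is stationary at $U$ because $\sum_k\alpha_k=0$. A direction allowed in Definition 1 has $\dot a\in\mathcal A$ and $\langle\dot a,\alpha_k\rangle=0$ for all $k$. So $\dot a=0$, and each quadratic form $g_k$ is nonnegative on that direction.

*Spuriousness.* Fix a regular $\alpha$ and a small $\varepsilon>0$. Take $a=\varepsilon\alpha$, $b=(1-5\varepsilon^2/9)^{1/2}u$, $\beta_k=2b/3$ and $\alpha_k=\rho\alpha$, with $\rho\ge1$ chosen to give unit rows. All phases of a leaf then have the same real injection, and $g_k=\frac59(\frac43\varepsilon^2-\rho\varepsilon)<0$. This point is feasible and cheaper than $U$. ∎

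### C. Proofs of Theorem 3(c) and Theorem 4

Both proofs use coinciding rows to block a negative direction of $A$. This adapts the antipodal construction of [5].

Let all lines be transposed, let $V_{\rm ref}=\mathbf 1$, and impose no injection limits. Let $f=\sum_{j,\phi}c_j\operatorname{Re}s_j^\phi$ with real $c_j$. Let $Y^0$ and $Y^1$ be the $n\times n$ admittance matrices of the scalars $y^0$ and $y^1$, where $Y^1$ depends continuously on a parameter $t$.

Given an invertible real matrix $\Lambda=\operatorname{diag}(\lambda_j)$, put
$$A^0=\operatorname{Herm}(\operatorname{diag}(c)Y^0)+\Lambda.$$
Define $A^1(t)$ likewise from $Y^1$, and delete its row and column $0$. At each bus $j\ne0$, let $1$ be the upper voltage limit if $\lambda_j>0$ and the lower limit if $\lambda_j<0$.

**Lemma 6.** Suppose that:

1. $A^0\succeq0$ and $A^0u=0$ for some $u\in\mathbb C^{n\times r}$ with unit rows $u_j$;
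2. $A^1(t_0)\succeq0$ has kernel spanned by $z$, and $A^1(t)\not\succeq0$ for $t>t_0$;
3. the rows $\bar z_ju_j$, $j\ne0$, span $\mathbb C^r$ over $\mathbb R$.

Then, for $t$ slightly above $t_0$, the point $U$ whose rows at bus $j$ all equal $u_j$ is a trap.

*Proof.* Write the rows of a feasible point as $b_j+a_j^\phi$, with $\sum_\phi a_j^\phi=0$ and $a_0^\phi=0$. Then
$$
f+m\operatorname{tr}\Lambda=m\operatorname{tr}(b^{\mathsf H}A^0b)+\sum_\phi\operatorname{tr}\big((a^\phi)^{\mathsf H}A^1a^\phi\big)+\sigma,\tag{5}
$$
where $\sigma=\sum_{j\ne0,\phi}|\lambda_j|\cdot\big|\|b_j+a_j^\phi\|^2-1\big|$. The right side is zero at $U$.

Consider the real quadratic form
$$Q(\alpha)=\operatorname{tr}(\alpha^{\mathsf H}A^1(t)\alpha)+\sum_{j\ne0}\big(\operatorname{Re}u_j\alpha_j^{\mathsf H}\big)^2 .$$
At $t_0$ it vanishes only if $\alpha=zw^{\mathsf H}$ with $\operatorname{Re}(\bar z_ju_jw)=0$ for all $j\ne0$, which forces $w=0$. So $Q$ is positive definite at $t_0$, and remains so for $t$ slightly larger.

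The row norms give $\operatorname{Re}b_j(a_j^\phi)^{\mathsf H}=O(\sigma+\|a\|^2)$. As the point tends to $U$, it follows that $(\operatorname{Re}u_j(a_j^\phi)^{\mathsf H})^2=o(\sigma+\|a\|^2)$. Hence the right side of (5) is at least
$$\sum_\phi Q(a^\phi)+\sigma-o(\sigma+\|a\|^2),$$
which is nonnegative near $U$. So $U$ is a local minimum.

Since $X=I$ is feasible and the other constraints are affine, every solution of (1) is annihilated by a positive semidefinite dual matrix. The equation $AU=0$ determines $A$, because the rows of $U$ are nonzero. This $A$ is the matrix of the first two terms on the right of (5). It is not positive semidefinite, since $A^1(t)$ is not and $m\ge2$. So $U$ is spurious. ∎

*Proof of Theorem 3(c).* Take the path $0,1,\dots,n-1$ with $n=2r+1$ and $c_j=(-1)^j$. On the line joining $j-1$ and $j$, put
$$y^0=n,\qquad y^1=n+(-1)^j(n-j)+\mathrm it.$$
These lines are passive. The matrix $\operatorname{Herm}(\operatorname{diag}(c)Y^0)$ is diagonal and invertible. Let $\Lambda$ be its negative, so that $A^0=0$.

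Then $A^1=I+tM$, where $M$ is tridiagonal with zero diagonal and off-diagonal entries $\pm\mathrm i$. After a diagonal unitary similarity, the Perron–Frobenius theorem gives condition 2, with every $z_j\ne0$. Since $A^0=0$, the $2r$ unit rows $u_j$, $j\ne0$, can be chosen to satisfy condition 3. ∎

*Proof of Theorem 4.* Let $P$ attain $M_+(K)$. There is no bus $j$ at which all its null vectors vanish. Otherwise $e_j$ would lie in the range of $P$, and subtracting a suitable multiple of $e_je_j^{\mathsf T}$ would raise the nullity while preserving semidefiniteness.

Extend $P$ to $\mathcal G$ by adding the form $|x_0-x_h|^2$, where $h\sim0$. Let the columns of $u$ be $r$ generic null vectors. After a diagonal congruence, $u$ has unit rows. Call the resulting matrix $A^0$. Its diagonal is positive.

Let $\mathcal S$ be the color class of bus $0$. Put $c_j=1$ on $\mathcal S$ and $c_j=0$ elsewhere. Changing signs at buses of $\mathcal S$, we may assume $\operatorname{Re}\sum_{k\sim j}A^0_{jk}\ge0$ for $j\in\mathcal S$. For $j\in\mathcal S$ and $k\sim j$, set
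$$y^0_{jk}=-2A^0_{jk},\qquad y^1_{jk}=te^{\mathrm i\theta}.$$
Then $\Lambda=A^0-\operatorname{Herm}(\operatorname{diag}(c)Y^0)$ is diagonal and positive definite. This gives condition 1.

Next, $A^1=\Lambda_{KK}+tM$, where $M_{jk}=-e^{\mathrm i\theta}/2$ for $j\in\mathcal S$ and $k\sim j$, and $M_{kk}=0$ for $k\notin\mathcal S$. Since $K$ has an edge, $M\not\succeq0$. So $A^1$ loses semidefiniteness at some $t_0>0$. By Perron–Frobenius, its kernel there is spanned by a vector $z$ whose entries are positive multiples of $e^{\mathrm i\theta}$ on $\mathcal S$ and positive elsewhere. This gives condition 2.

Since $P$ has positive diagonal, each row of $u_K$ is a combination of the rows at its neighbors in $K$. So each color class of $K$ contains $r$ independent rows. They form invertible matrices $E$, from $\mathcal S$, and $E'$, from the other class. Put $L=EE'^{-1}$. A real dependence among the rows of $e^{-\mathrm i\theta}E$ and $E'$ makes $\operatorname{Im}(e^{-\mathrm i\theta}L)$ singular, that is,
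$$\det(L-e^{2\mathrm i\theta}\bar L)=0.$$
This excludes only finitely many $\theta\in[0,2\pi)$. Any other $\theta$ gives condition 3. ∎

### D. Proof of Corollary 2

The next lemma combines two ideas from ordinary zero forcing: packing forts along a decomposition [14], and turning forts into null vectors [15]. Write $\operatorname{tw}$ for treewidth.

**Lemma 7.** Every connected graph satisfies $Z_+(K)\le(\operatorname{tw}(K)+1)\,M_+(K)$.

*Proof.* In an optimal tree decomposition, the bags meeting a given fort form a subtree. For subtrees of a tree, the largest number $\tau$ of disjoint members equals the smallest number of nodes meeting all members. So the union of some $\tau$ bags is a forcing set, and there are $\tau$ forts that are pairwise disjoint and non-adjacent.

Build a symmetric matrix as follows. On each of these forts, use its graph Laplacian. For an outside vertex with neighbors in one of them, choose nonzero entries on those edges that sum to zero. This is possible because there are at least two such edges. Put $1$ on the remaining edges and a large constant on the remaining diagonal entries.

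The $\tau$ indicator vectors of the forts are null vectors. For a large enough constant, the matrix is positive definite on their orthogonal complement. Hence $M_+(K)\ge\tau$. ∎

If $Z_+$ is bounded on the family, Theorem 1 supplies $r$. Conversely, if some $r$ works, Theorem 4 gives $M_+(K)<r$ throughout the family. Colin de Verdière [16] defined a minor-monotone parameter that is at most $M_+$ and is unbounded on planar graphs. The family therefore excludes a fixed planar minor, so it has bounded treewidth [17]. Lemma 7 now bounds $Z_+$. ∎

## VII. Discussion and Example

### A. Discussion

C2 and C3 enter Section V only through Lemma 2. Theorems 1 and 2 therefore hold, with $\mathcal G$ in place of $\mathcal G_c$, at any second-order point whose blocks $D_jy_{jk}+y_{jk}^{\mathsf H}D_k^{\mathsf H}$ are all invertible. For linear costs without injection limits, this is the case for almost every price vector, even when all buses are critical.

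The proof also applies outside power systems. Take $m=1$ and $H=K$. For every Hermitian $C$ with connected graph $K$, minimizing $\operatorname{tr}(U^{\mathsf H}CU)$ over complex matrices with unit rows has no spurious second-order point once $r\ge Z_+(K)$.

The results have limits. They certify a solution of the relaxation, which solves OPF only if it has rank one, and they give no iteration bound. Theorem 2 does not cover local minima at which Definition 1 fails for lack of a constraint qualification. The lines in Theorem 4 need not be passive. For a given meshed topology, the exact threshold for linear costs remains open between $M_+(K)+1$ and $mZ_+(K)$.

### B. Illustrative Example

The three-phase, 11-bus feeder of [1, Table I] satisfies C1–C3, with $\zeta=1$ and $\Delta=4$. Its matrix $X$ has order $31$. Three columns suffice if the injection limits are dropped, four if they are imposed by barriers, and thirteen if they are kept as constraints. The same numbers apply to any larger three-phase tree with $\Delta\le4$ that satisfies C2 and C3.

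For a meshed example, let $K$ consist of $\ell$ four-cycles sharing one bus. Each cycle minus the shared bus is a fort, so $M_+(K)\ge\ell$ by the proof of Lemma 7. With three phases, linear costs and no injection limits, $\ell$ columns can fail under C1–C3, while $3(\ell+1)$ always suffice. The treewidth is two for every $\ell$.

## VIII. Conclusion

When critical buses are non-adjacent and priced on every phase, a number of columns determined by the phases and the topology rules out spurious second-order points of the factorized relaxation. For linear costs and voltage limits, that number is $m$ on trees and $m\zeta$ on meshed networks, and neither can be lowered in general.
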